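# Separation Logic With Arithmetic Data: A Classification of the Constraints That Can Be Added to Equality and Unary Predicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider entailments in Separation Logic with progressing, connected and established inductive definitions, where each location carries a datum from Presburger arithmetic or from an o-minimal structure, such as the real field. We determine exactly which finite sets of definable relations can be added to data equality and the definable unary predicates without losing decidability. Closure under negation is not assumed. If all the relations are positive Boolean combinations of unary predicates and of one definable equivalence with classes of bounded size, then entailment is 2-EXPTIME-complete for every fixed finite set of unary predicates. In all other cases, it is undecidable for a suitable finite set of unary predicates.

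## 1 Introduction

Inductive rules allow Separation Logic to describe the shape of a data structure together with its contents. For example, if every cell carries a number, a sorted list segment is defined by the following rules, where $x\le z$ compares the numbers carried by $x$ and $z$:

$$\mathtt{sls}(x,y)\Leftarrow x\mapsto(y)\qquad\qquad \mathtt{sls}(x,y)\Leftarrow\exists z.\ x\mapsto(z) * \mathtt{sls}(z,y) * x\le z.$$

Verifying a program against such specifications requires checking entailments between formulas. Without data, entailment is decidable when the rules satisfy the *progress*, *connectivity* and *establishment* conditions [2], and it is then 2-EXPTIME-complete [3,4]. The extension to infinite data domains is proposed as a research goal in [6]. Decision procedures that handle arithmetic, such as [10,11], work with fixed predicates or with much narrower rule formats.

Echenim and Peltier [1] showed that the three conditions do not suffice in the presence of a theory. Entailment is undecidable if the theory provides a suitable binary relation together with its complement, for instance data equality and disequality. They also showed that equations and disequations between *locations* can be eliminated. Since the logic has no negation, their criterion leaves many constraint languages unclassified, and the complement does matter. On data words, inclusion is undecidable for register automata [8], but decidable if only positive equality tests are used (see [9]).

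In this paper, we classify the arithmetic languages of data constraints that contain equality and the definable unary predicates, such as bounds and parity tests. The data range over Presburger arithmetic or over any o-minimal structure, which includes linear and nonlinear real arithmetic. Let $\Gamma$ be any finite set of definable relations, of any arities. We call $\Gamma$ *flat* if its members are positive Boolean combinations of definable unary predicates and of a single definable equivalence relation with classes of bounded size. We prove two statements.

- If $\Gamma$ is not flat, then entailment with $\Gamma$, data equality and finitely many suitable definable unary predicates is undecidable (Theorem 3).
- If $\Gamma$ is flat, then entailment with $\Gamma$, data equality and any fixed finite set of definable unary predicates is 2-EXPTIME-complete (Theorem 13).

The two phenomena found in [1], undecidability and elimination, are therefore the only possible ones in this setting. For instance, among linear constraints over the rationals with at least two variables, only $x=y$ and $x+y=c$ can be allowed, for a single constant $c$ (Corollary 16).

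The main work lies in the first statement, where nothing is known about $\Gamma$ except that it is not flat. We give two general reductions, and then show by model-theoretic arguments that a language to which neither applies is flat. The second statement is obtained by translating data into dangling pointers and applying the algorithm of [5].

## 2 Preliminaries

We use the logic of [1], with the encoding of data suggested in its last section.

***Syntax.*** Let $\Delta$ be a finite set of relations on a set $D$ of *data*. A *symbolic heap* is a formula $\exists\bar x.\,(\alpha_1 * \dots * \alpha_n)$. Each $\alpha_i$ is a points-to atom $x\mapsto(y_1,\dots,y_\kappa)$, a predicate atom $p(\bar x)$, an equation $x\approx y$, a disequation $x\not\approx y$, or a *data atom* $R(x_1,\dots,x_k)$ with $R\in\Delta\cup\{=\}$.

***Inductive Rules.*** Predicates are defined by a finite set $\mathcal R$ of rules

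$$p(x_1,\dots,x_n)\Leftarrow\exists\bar z.\ x_1\mapsto(\bar y) * \theta * q_1(\bar u_1) * \dots * q_m(\bar u_m).$$

The free variables of the body are among $x_1,\dots,x_n$. The formula $\theta$ consists of equations, disequations and data atoms, and the first component of each $\bar u_i$ occurs in $\bar y$. This format expresses progress and connectivity.

***Semantics.*** We fix a set $\mathcal L$ of locations and a map $d:\mathcal L\to D$ that takes every value infinitely often. A store $\mathfrak s$ maps variables to locations, and a heap $\mathfrak h$ is a finite partial map from $\mathcal L$ to $\mathcal L^\kappa$. A points-to atom describes a heap with one cell, and $*$ denotes the union of heaps with disjoint domains.

Equations, disequations and data atoms hold only on the empty heap. The first two compare locations, while $R(x_1,\dots,x_k)$ requires that $(d(\mathfrak s(x_1)),\dots,d(\mathfrak s(x_k)))\in R$. A *complete unfolding* of a formula is obtained by replacing predicate atoms with rule bodies until none is left. A formula holds if one of its complete unfoldings does.

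***Sequents.*** A sequent $\phi\vdash_{\mathcal R}\psi_1,\dots,\psi_n$ between symbolic heaps is *valid* if every model of $\phi$ satisfies some $\psi_i$. It is *established* if, in every complete unfolding of one of its formulas or of a predicate atom, each existential variable is joined by a possibly empty chain of equations to the left-hand side of a points-to atom. The condition thus also covers the quantifiers of the sequent itself, which is called strong establishment in [5].

We write $\mathrm{Ent}(\Delta)$ for the validity problem of established sequents, where $\kappa$ is part of the input. Data equality is always available.

***Arithmetic Structures.*** From now on, $D$ is the domain of a structure $\mathfrak A$ that is either $(\mathbb Z,+,<)$ or an o-minimal expansion of a dense linear order without endpoints. The latter means that every definable subset of $D$ is a finite union of points and intervals. We name all elements of $D$ by constants.

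We fix a sufficiently saturated elementary extension $\mathfrak M$ of $\mathfrak A$, and write $S(\mathfrak M)$ for the extension of a definable set $S$. The elements of $D$ are called *standard*. The set of elements definable from $B$ is denoted by $\mathrm{dcl}(B)$. We use the following facts [12,13,14].

**(A1)** The operator $\mathrm{dcl}$ has the exchange property, and $\mathrm{dcl}(\emptyset)=D$. A subset of $\mathfrak M$ definable from a finite set $B$ is finite iff it is contained in $\mathrm{dcl}(B)$. A tuple is *independent* if no component is definable from the others, and $\dim S$ is the largest size of an independent subtuple of a tuple in $S(\mathfrak M)$. In Presburger arithmetic, a tuple is independent iff it lies on no rational affine hyperplane. In the o-minimal case, $S\subseteq D^e$ has dimension $e$ iff it has nonempty interior.

**(A2)** For every definable relation $\rho(x,\bar y)$, with $x$ a single variable, there are a number $N$ and a finite definable partition of $D$ with the following property. For every $\bar b$ in $\mathfrak M$ there is a set $F\subseteq\mathrm{dcl}(\bar b)$ of at most $N$ points such that, within each part, the truth value of $\rho(\cdot,\bar b)$ is constant on each open interval delimited by $F$. The partition consists of residue classes in Presburger arithmetic and is trivial in the o-minimal case.

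**Definition 1.** A finite set $\Gamma$ of definable relations is *flat* if there is a definable equivalence relation $E$ on $D$, with classes of bounded finite size, such that every $R\in\Gamma$ is defined by a finite disjunction of finite conjunctions of conditions $E(x_i,x_j)$ and $P(x_i)$, where the sets $P\subseteq D$ are definable.

**Example 2.** Any definable relation $R\subseteq E$ has this form. Indeed, $R(x,y)$ holds iff $E(x,y)$ holds and, for some $i$, the element $y$ is the $i$-th smallest of its class and $x$ is $R$-related to the $i$-th smallest element of its own class. The last two conditions are unary. Hence $\{\lfloor x/8\rfloor=\lfloor y/8\rfloor\}$ is flat over the integers, and $\{x^2=y^2,\ xy=1\}$ is flat over the reals.

## 3 Undecidability of Non-Flat Constraints

**Theorem 3.** *Let $\mathfrak A$ be Presburger arithmetic or an o-minimal structure, and let $\Gamma$ be a finite set of definable relations that is not flat. There is a finite set $\Upsilon$ of definable unary relations such that $\mathrm{Ent}(\Gamma\cup\Upsilon)$ is undecidable, even for quantifier-free sequents and $\kappa=3$.*

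Call $\Gamma$ *hard* if it satisfies the conclusion. We first give sufficient conditions for hardness, and then prove that a set that is not hard is flat.

A relation is *expressible* if it is defined by a formula $\exists\bar w.\,\chi$, where $\chi$ is a Boolean combination of relations of $\Gamma$, equalities and definable unary relations. Negation is allowed in $\chi$. Each reduction below uses finitely many fixed formulas of this kind, and therefore finitely many unary relations.

### 3.1 Two Reductions

A *data tree* is a finite ordered tree in which each node has a label from a finite alphabet, a datum, and at most two children. A *grammar* has a start symbol without parameters and finitely many productions

$$A(\bar x)\to a_1[y_1]\cdots a_m[y_m]\,\big(B_1(\bar z_1),\dots,B_j(\bar z_j)\big)\quad\text{if }\theta(\bar x,\bar y),$$

where $m\ge1$, $j\le2$, and the variables of each $\bar z_i$ are among $\bar x,\bar y$. The production chooses data $\bar y$ satisfying the guard $\theta$, creates a chain of $m$ nodes with these labels and data, and attaches trees generated by the $B_i$ to the last node. A grammar is *positive* if its guards are built from data atoms with $\wedge$ and $\vee$.

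**Lemma 4.** *Given a grammar $G$ with expressible guards and a positive grammar $G'$, one can compute a quantifier-free established sequent, with $\kappa=3$ and the same data relations, that is valid iff $L(G)\subseteq L(G')$.*

*Proof.* We first make $G$ positive. By splitting productions, we may assume that each guard is an existentially quantified conjunction of literals. For each quantified variable, prepend to the chain a node that carries its value. For each literal $\neg R(t_1,\dots,t_k)$, prepend $k$ consecutive nodes labeled $(R,1),\dots,(R,k)$, require their data to equal $t_1,\dots,t_k$, and delete the literal. All added nodes have new labels.

Modify $G'$ so that it generates a tree in either of two cases: erasing the added nodes gives a member of $L(G')$, or the data of some consecutive nodes $(R,1),\dots,(R,k)$ satisfy $R$. The result is positive, and the new inclusion is equivalent to the original one.

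By storing values in parameters and splitting disjunctions, we may now assume that $m=1$ and that guards are conjunctions of atoms. Let $\bar v$ contain one variable for each label and a further variable $\bot$. A production $A(\bar x)\to a[y](B_1(\bar z_1),B_2(\bar z_2))$ with guard $\theta$ becomes

$$A(y,\bar x,\bar v)\Leftarrow\exists y_1,y_2.\ y\mapsto(a,y_1,y_2) * \theta * B_1(y_1,\bar z_1,\bar v) * B_2(y_2,\bar z_2,\bar v).$$

Missing children are represented by $\bot$. These rules are established, since every existential variable is the first argument of a call.

Take the sequent $S(y,\bar v)*\delta\vdash S'(y,\bar v)$, where $S,S'$ are the start symbols and $\delta$ states that the variables $\bar v$ are pairwise distinct. If the inclusion holds, the sequent is valid. Conversely, every tree can be laid out as a heap in which $\bar v$ is not allocated, because each datum is carried by infinitely many locations. A tree violating the inclusion then gives a countermodel. ∎

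Our first reduction simulates counters. The use of unbounded generated sets for counting is classical in the theory of program schemes [16], and the clauses in case (b) follow the idea of stage comparison [17]. A *link* is a definable binary relation with bounded in-degree and out-degree.

**Lemma 5.** *The set $\Gamma$ is hard in each of the following cases.*

*(a) Some expressible relation $H(\bar c,x,y)$ is a partial injection from $x$ to $y$ for every $\bar c$, and these injections have arbitrarily long simple paths as $\bar c$ varies.*

*(b) The connected components of some expressible link $L$ do not have bounded finite size.*

*Proof.* Only emptiness of the generated language will matter, so we write productions as Horn clauses. Variables that do not occur in the head are placed on the chain, and long bodies are split with auxiliary nonterminals. The start symbol chooses $\bar c$ (in case (a)) and an element $r$, which are passed to all nonterminals.

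We define a nonterminal $\mathit{Succ}$ and, for each choice of these parameters, a partial map $\mathit{val}:D\to\mathbb N$ such that:

1. $\mathit{val}(x)=0$ iff $x=r$.
2. If $\mathit{Succ}(x,y)$ is derivable and one of $\mathit{val}(x),\mathit{val}(y)$ is defined, then both are, and $\mathit{val}(y)=\mathit{val}(x)+1$.
3. For every $n$, some choice of parameters gives a $\mathit{Succ}$-path of length $n$ from $r$.

In case (a), take $\mathit{Succ}(x,y)\leftarrow H(\bar c,x,y),\ y\ne r$. By injectivity, the $\mathit{Succ}$-path from $r$ has no repetition. Let $\mathit{val}$ give the position on this path. Property 2 also follows from injectivity.

In case (b), we may assume that $L$ is symmetric. Let $N_k(y,y_1,\dots,y_k)$ state that $y$ has exactly $k$ neighbors and that $y_1,\dots,y_k$ are distinct neighbors of $y$. This is expressible, since the first condition is unary. For each $k$ up to the maximal degree, take the clauses

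$$\begin{aligned}
\mathit{Le}(x,y)&\leftarrow x=r,\\
\mathit{Le}(x,y)&\leftarrow y\ne r,\ L(x,x'),\ N_k(y,y_1,\dots,y_k),\ \mathit{Le}(x',y_1),\dots,\mathit{Le}(x',y_k),\\
\mathit{Succ}(x,y)&\leftarrow y\ne r,\ L(x,y),\ N_k(y,y_1,\dots,y_k),\ \mathit{Le}(x,y_1),\dots,\mathit{Le}(x,y_k).
\end{aligned}$$

Let $|x|\in\mathbb N\cup\{\infty\}$ be the distance from $r$ to $x$, and let $\mathit{val}(x)=|x|$ when it is finite. For $y\ne r$ we have $|y|=1+\min_i|y_i|$. By induction on derivations, $\mathit{Le}(x,y)$ implies $|x|\le|y|$. The converse holds for finite $|x|$, by induction on $|x|$. Therefore $\mathit{Succ}(x,y)$ implies $|y|=|x|+1$, and $\mathit{Succ}$ holds along every shortest path from $r$. Since degrees are bounded and components are not, there are arbitrarily long shortest paths.

Given a two-counter machine, introduce a nonterminal with arguments $x_1,x_2$ for each state, starting from $x_1=x_2=r$. An increment replaces $x_i$ by some $y$ with $\mathit{Succ}(x_i,y)$, and a decrement replaces it by some $y$ with $\mathit{Succ}(y,x_i)$. Zero is tested by comparison with $r$. The halting state has a clause without calls. By properties 1–3, the language is nonempty iff the machine halts. Apply Lemma 4 with $L(G')=\emptyset$. ∎

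The second reduction uses the right-hand side to detect errors in an encoding, as in [1,8]. An *operation* is a total function $D\to D$ with an expressible graph. Operations are closed under composition. A *test* is a formula $R(t_1,\dots,t_k)$, where $R\in\Gamma\cup\{=\}$ and each $t_i$ is a constant or an operation applied to a variable. Boolean combinations of tests are expressible. A formula is *negative* if it is built from negated tests with $\wedge$ and $\vee$.

**Lemma 6.** *Suppose that $X(\bar c,\bar u)$ is expressible, that $M(\bar u,\bar v)$ and $Q(\bar u,\bar v,\bar v')$ are negative, and that:*

1. *for every $\bar c$, no tuples $\bar u,\bar v,\bar v'$ in $X(\bar c,\cdot)$ satisfy $M(\bar u,\bar v)\wedge M(\bar u,\bar v')\wedge Q(\bar u,\bar v,\bar v')$;*
2. *for every $n$, there are $\bar c$ and tuples $\bar u_1,\dots,\bar u_n$ in $X(\bar c,\cdot)$ such that $M(\bar u_i,\bar u_i)$ and $Q(\bar u_i,\bar u_j,\bar u_k)$ hold for all $i$ and all $j\ne k$.*

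*Then $\Gamma$ is hard.*

*Proof.* Consider a finite set of tiles, divided into left, middle and right tiles. A *row* consists of a left tile, some middle tiles and a right tile. We are given a regular language $K$ of nonempty sequences of rows, and a compatibility relation that only relates tiles of the same sort. We ask whether $K$ contains a sequence whose rows have equal lengths and whose vertically adjacent tiles are compatible. This is undecidable: a row can describe, on two tracks, two successive configurations of a Turing machine.

The grammar $G$ generates lists. It first outputs $\bar c$, and then one *block* for each tile of a word in $K$. A block records its tile, a tuple $\bar u$ with $X(\bar c,\bar u)$, the constants occurring in $M$ and $Q$, and the images of the components of $\bar u$ under the operations occurring there. On such blocks, $\neg M$ and $\neg Q$ are positive combinations of data atoms.

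The grammar $G'$ accepts a list if two consecutive rows contain one of the following errors.

- There are a block $p$ in the first row and distinct blocks $q,q'$ in the second with $\neg Q(p,q,q')$.
- There are consecutive blocks $p,p^+$ in the first row such that, for all consecutive blocks $q,q^+$ in the second, either $\neg M(p,q)$, or $\neg M(p^+,q^+)$, or one of these two pairs has incompatible tiles.

Both errors can be detected from left to right while remembering at most four blocks, so $G'$ is a positive grammar.

Consider a list of $G$ without errors. By condition 1 and the absence of the first error, each block $p$ outside the last row has at most one block $q$ in the next row with $M(p,q)$. By the absence of the second error, such a block exists, and the map $p\mapsto q$ preserves succession and respects compatibility. In particular it preserves both ends of the row, so the list describes a solution.

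Conversely, a solution of width $n$ gives a list without errors, by placing the tuple $\bar u_i$ of condition 2 throughout column $i$. We conclude by Lemma 4. ∎

For example, $\mathrm{Ent}(\{y=x+1\})$ is undecidable by the proof of Lemma 5(a). So is $\mathrm{Ent}(\{\neq\})$, by the proof of Lemma 6 with $M=\neg(u\ne v)$ and $Q=\neg(v=v')$. Neither case needs a unary predicate.

### 3.2 Tests in One Variable

We now study a test $\rho(x,\bar y)$ as a family of subsets of $D$ indexed by $\bar y$. A *ladder* of length $m$ is a sequence $(a_i,\bar b_i)_{i\le m}$ such that $\rho(a_i,\bar b_j)$ holds iff $i\le j$.

Long ladders show that $\rho$ behaves like an order on some tuples. A reduction must also be sound on all other tuples, and the next proof finds a finite condition that guarantees this. Its counting argument is related to the lower bounds on the contiguity of cographs in [19].

**Lemma 7.** *If a test $\rho(x,\bar y)$ has arbitrarily long ladders, then $\Gamma$ is hard.*

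*Proof.* Let $t$ be a finite tree in which every internal node has two children. A *$t$-pattern of length $m$* consists of an element $a_v$ for each internal node $v$ and a ladder $(a_{\ell,i},\bar b_{\ell,i})_{i\le m}$ for each leaf $\ell$, such that:

- $\rho(a_v,\bar b_{\ell,j})$ holds iff $v$ is an ancestor of $\ell$;
- $\rho(a_{\ell',i},\bar b_{\ell,j})$ fails whenever $\ell'\ne\ell$.

We claim that a sufficiently deep complete tree has no pattern of length 1. Order $D$ by listing the parts given by (A2) one after another. In this order, every set $\rho(\cdot,\bar b)$ is a union of at most $N'$ intervals, for a fixed $N'$.

Suppose that a pattern exists. Its elements $a_v$ are distinct, because distinct nodes have different sets of leaves below them. We construct nodes $v_s$ and sets $T_s$ of $3s$ elements $a_w$, with $w$ no deeper than $v_s$. All leaves below $v_s$ then induce the same sequence of truth values on $T_s$. We ensure that this sequence has at least $s$ maximal runs of true values.

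Start with the root and $T_0=\emptyset$. Consider more than $2(3s+1)$ internal descendants of $v_s$ at a common depth. The elements of three of them lie in the same gap of $T_s$. Add these three elements to $T_s$, and let $v_{s+1}$ be the node of the middle one. For leaves below $v_{s+1}$, this inserts the values false, true, false, which creates a new run. At $s=N'+1$ we obtain a contradiction.

The tree with one node has patterns of all lengths. Hence there are a tree $t$ with patterns of all lengths, a leaf $\ell$ and a number $m$, such that the tree $t'$ obtained by giving two children to $\ell$ has no pattern of length $m$.

Let $\bar c$ list the components of a $t$-pattern of length $m$ other than the ladder at $\ell$, together with one extra element $a_\ell$. Let $Y(\bar c,\bar u)$ state that $\bar u$ completes the pattern at $\ell$, and that $a_\ell$ is $\rho$-related to every tuple $\bar b$ of $\bar u$ and to no tuple $\bar b$ of $\bar c$. Let $O(\bar u,\bar v)$ be the negative formula stating that no element $a$ of $\bar v$ is $\rho$-related to a tuple $\bar b$ of $\bar u$.

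For every $\bar c$, the relation $O$ is asymmetric on $Y(\bar c,\cdot)$: if both $O(\bar u,\bar v)$ and $O(\bar v,\bar u)$ held, then $\bar c,\bar u,\bar v$ would form a $t'$-pattern of length $m$.

Moreover, there are arbitrarily long sequences $\bar u_1,\bar u_2,\dots$, each within one set $Y(\bar c,\cdot)$, with $O(\bar u_i,\bar u_j)$ for $i<j$. To obtain one, take a long $t$-pattern and let $a_\ell=a_{\ell,1}$. Cut the ladder at $\ell$ into segments of length $m$, and truncate the other ladders.

We apply Lemma 6 to triples $U=(U^-,U^0,U^+)$ of members of $Y(\bar c,\cdot)$, with

$$\begin{aligned}
M(U,V)&=O(U^-,V^0)\wedge O(V^0,U^+),\\
W(U,V)&=O(V^0,U^-)\vee O(U^+,V^0),\\
Q(U,V,V')&=W(U,V)\vee W(U,V').
\end{aligned}$$

By asymmetry, $M$ and $W$ exclude each other, which gives condition 1. The triples $(\bar u_{3i},\bar u_{3i+1},\bar u_{3i+2})$ satisfy condition 2. ∎

**Lemma 8.** *Suppose that $\Gamma$ is not hard. For every test $\rho(x,\bar y)$, there are a number $N$ and a finite definable partition of $D$ such that, for every $\bar b$ and every part $P$, the set $\rho(\cdot,\bar b)$ contains either all of $P$ or at most $N$ elements of $P$.*

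*Proof.* We first show that, in $\mathfrak M$, two elements $a<a'$ outside $\mathrm{dcl}(\bar b)$ that have the same type over $D$ give the same value to $\rho(\cdot,\bar b)$.

Assume otherwise. Take $F$ and the part $P$ containing $a,a'$ from (A2), and call a *gap* the intersection of $P(\mathfrak M)$ with an open interval delimited by $F$. The gaps of $a$ and $a'$ are infinite by (A1). Going from the first to the second, we find infinite gaps $I<I'$ with opposite truth values and only finitely many points of $P(\mathfrak M)$ between them. Let $\varepsilon$ be the value on $I$, and let $t\in F$ be the right end of $I$. Since $a<t<a'$, the element $t$ is not standard.

Choose $l\in I\setminus\mathrm{dcl}(t)$ and $r\in I'\setminus\mathrm{dcl}(t,l)$. By exchange, $t\notin\mathrm{dcl}(l,r)$. For some $n\in\mathbb N$, the element $t$ satisfies the following formula with parameters $l,r$:

> $l<t<r$, and for some $\bar y$, the value of $\rho(\cdot,\bar y)$ is $\varepsilon$ on $P\cap[l,t)$ and differs from $\varepsilon$ at all but at most $n$ points of $P\cap[t,r]$.

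By (A1), this formula has infinitely many solutions. Given $k$, choose solutions $t_1<\dots<t_{k+1}$, with witnesses $\bar b_1,\dots,\bar b_{k+1}$, such that consecutive ones are separated by more than $(k+1)n$ points of $P(\mathfrak M)$. Choose $a_i\in P(\mathfrak M)\cap(t_i,t_{i+1})$ that is exceptional for no witness. Then $\rho(a_i,\bar b_j)$ has value $\varepsilon$ iff $i<j$.

After shifting or reversing the indices, this is a ladder of length $k$. By elementarity, $\mathfrak A$ also has ladders of all lengths, contradicting Lemma 7.

By compactness, there are now a finite definable partition and definable functions $g_1,\dots,g_N$ such that $\rho(\cdot,\bar b)$ is constant on each part, except possibly at $g_1(\bar b),\dots,g_N(\bar b)$. Fix an infinite part $P$. Call $\bar b$ *large* if $\rho(\cdot,\bar b)$ fails at no more than $N$ points of $P$, and call these points the *holes* of $\bar b$. If $\bar b$ is not large, then $\rho(\cdot,\bar b)$ holds at no more than $N$ points of $P$. Being large is expressible: it suffices to take the majority value at $2N+1$ fixed elements of $P$.

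Suppose that infinitely many elements occur as holes. Let $h\ge1$ be the largest number such that, for every finite $C\subseteq D$, some large $\bar b$ has at least $h$ holes outside $C$. Then there is a finite set $C_0$ outside which no large $\bar b$ has more than $h$ holes. We apply Lemma 6 with the following formulas.

- $X$ consists of the tuples $(\bar b,x_1,\dots,x_h)$, where $\bar b$ is large and the $x_i$ are distinct elements of $P\setminus C_0$.
- $M(\bar u,\bar v)$ states $\neg\rho(x_i,\bar b)$ for the tuple $\bar b$ of $\bar u$ and every $x_i$ of $\bar v$.
- $Q(\bar u,\bar v,\bar v')$ states that every $x_i$ of $\bar v$ differs from every $x_j$ of $\bar v'$.

A violation of condition 1 would give $2h$ holes outside $C_0$. For condition 2, choose large tuples one after another, each with $h$ holes outside $C_0$ and the holes already used. Thus $\Gamma$ is hard, a contradiction.

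So only finitely many holes occur in each infinite part. Turning these elements, and the elements of the finite parts, into singleton parts gives the required partition. ∎

### 3.3 Dependencies Between Variables

Lemma 8 leaves the case where a test confines one variable to finitely many values. We show that such a dependency always comes from a link between two variables.

**Lemma 9.** *Suppose that $\Gamma$ is not hard, and let $L$ be an expressible link. The equivalence relation $E_L$ generated by $L$ is an expressible link and a finite union of operations. Its complement is expressible.*

*Proof.* By Lemma 5(b), the classes have size at most some $k$. Paths of length at most $k$ therefore define $E_L$. Let $f_i(x)$ be the $i$-th smallest element of the class of $x$, or $x$ if there is no such element. The position of an element in its class and the size of that class are given by definable unary relations, so $f_i$ is an operation. The union of $f_1,\dots,f_k$ is $E_L$, and its complement is defined by $\bigwedge_i f_i(x)\ne y$. ∎

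For $a,b$ in $\mathfrak M$, write $a\sim b$ if $L(a,b)$ holds for some expressible link $L$. This is an equivalence relation.

The next proof composes one member of a family of functions with the inverse of a nearby member, a device familiar from o-minimal geometry [18].

**Lemma 10.** *Let $S\subseteq D^{e+1}$ be expressible, with $\dim S=e\ge2$. Suppose that $(a_1,\dots,a_e,z)\in S(\mathfrak M)$, that $a_1,\dots,a_e$ are independent, and that $z\notin\mathrm{dcl}(\{a_j:j\ne i\})$ for $i=1,2$. Then $\Gamma$ is hard.*

*Proof.* Write tuples as $(x,\bar y,z)$, with $\bar y=(y_2,\dots,y_e)$. We find a product $B$ of definable subsets of $D$ such that $T=S\cap B$ has two properties:

1. $T(\cdot,\bar y,\cdot)$ is a partial injection for every $\bar y$.
2. For every $n$, there are $\bar y,\bar y'$, distinct $t_0,\dots,t_n$ and elements $z_i$ such that $T(t_i,\bar y,z_i)$ and $T(t_{i+1},\bar y',z_i)$ hold for all $i<n$.

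Lemma 5(a) then applies to $\exists z.\,T(x,\bar y,z)\wedge T(x',\bar y',z)$, with parameters $\bar y,\bar y'$.

*The o-minimal case.* By cell decomposition [12], $(a_1,\dots,a_e)$ lies in an open cell over which $S$ is a finite union of disjoint graphs of continuous functions. Let $F$ be the one with $F(a_1,\dots,a_e)=z$.

By the monotonicity theorem, $F(\cdot,a_2,\dots,a_e)$ is piecewise constant or strictly monotone. Its breakpoints and constant values lie in $\mathrm{dcl}(a_2,\dots,a_e)$, so it is strictly monotone near $a_1$. The same holds in the second variable. By (A1), the set of points where $F$ has these two local monotonicity properties has nonempty interior.

We can thus choose an open box $B=I_1\times\dots\times I_e\times J$ of $\mathfrak A$ such that $T$ is the graph of $F$ on $I_1\times\dots\times I_e$, and $F$ is strictly monotone there in each of its first two variables, in fixed directions. This gives property 1.

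Assume that $F$ increases with $x$, the other case being symmetric. Fix $\bar y\in I_2\times\dots\times I_e$ and $s_0<\dots<s_n$ in $I_1$. By changing $y_2$ slightly in the appropriate direction, we get $\bar y'$ with

$$F(x,\bar y')<F(x,\bar y)\ \text{ for all }x\in I_1,\qquad F(s_i,\bar y)<F(s_{i+1},\bar y')\ \text{ for all }i<n.$$

Let $t_0=s_0$. If $s_0\le t_i\le s_i$, then $F(t_i,\bar y')<F(t_i,\bar y)<F(s_{i+1},\bar y')$. The intermediate value theorem gives $t_{i+1}\in(t_i,s_{i+1})$ with $F(t_{i+1},\bar y')=F(t_i,\bar y)$. This gives property 2.

*The Presburger case.* The set $S$ is a finite union of linear sets $v+\mathbb Np_1+\dots+\mathbb Np_k$ [15]. A linear set is not covered by finitely many proper affine subspaces of its affine hull. Since $\dim S=e$, (A1) and saturation show that each of these sets lies in a rational hyperplane.

Let $\Lambda=v+\sum_i\mathbb Np_i$ be one whose extension contains the given tuple. By the hypotheses, its affine hull is a hyperplane $V$ of equation $z=\alpha_1x+\sum_{i\ge2}\alpha_iy_i+\beta$, with $\alpha_1\alpha_2\ne0$.

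The set $S\setminus V$ is covered by finitely many other rational hyperplanes. Choose $v'\in\Lambda$ outside them, and a modulus $m$ such that their integer equations fail at $v'$ modulo $m$. Let $B$ be the residue class of $v'$ modulo $m$. Then

$$v'+\textstyle\sum_i\mathbb N\,mp_i\ \subseteq\ T\ \subseteq\ V.$$

The second inclusion gives property 1.

The group generated by the vectors $mp_i$ spans the direction of $V$. For some $s\ne0$, it therefore contains both $w=(s,0,\dots,0,\alpha_1s)$ and $w'=(s,-\alpha_1s/\alpha_2,0,\dots,0)$. Every finite subset of this group has a translate in $v'+\sum_i\mathbb N\,mp_i$. Hence there is a point $q$ such that $q+iw$ and $q+iw+w'$ belong to $T$ for all $i\le n$. These points have the form $(t_i,\bar y,z_i)$ and $(t_{i+1},\bar y',z_i)$ required by property 2. ∎

A relation is *thin* if fixing all its coordinates but one always leaves a bounded number of tuples.

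**Lemma 11.** *Suppose that $\Gamma$ is not hard, and let $S\subseteq D^m$, $m\ge1$, be expressible and thin. Every $\bar a\in S(\mathfrak M)$ has a standard coordinate or satisfies $a_i\sim a_j$ for some $i\ne j$.*

*Proof.* We use induction on $e=\dim S$. The result is clear if $S$ is empty or $e=0$.

First consider a tuple $\bar a\in S(\mathfrak M)$ with no standard coordinate and with $e$ independent coordinates, say $a_1,\dots,a_e$. By thinness, $a_1\in\mathrm{dcl}(a_2,\dots,a_m)$, so some $a_j$ with $j>e$ lies outside $\mathrm{dcl}(a_2,\dots,a_e)$. By exchange, there is a least subset of $\{a_1,\dots,a_e\}$ from which $a_j$ is definable, and it contains $a_1$. If it had a second element, Lemma 10 would apply to a projection of $S$. Thus $a_j\in\mathrm{dcl}(a_1)$. We must show that an *expressible* link witnesses this.

Let $\varphi(x,y_2,\dots,y_e,z)$ define the projection of $S$ on the coordinates $1,\dots,e,j$. Let $L_K(x,z)$ state that there are sets $Y_2,\dots,Y_e$, each of size $K$, such that $\varphi(x,\bar y,z)$ holds for all $\bar y\in Y_2\times\dots\times Y_e$. For fixed $K$, this is expressible.

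We have $L_K(a_1,a_j)$ for all $K$. Indeed, choose $K$ realizations of the type of $a_2$ over $a_1,a_3,\dots,a_e$ that are independent over these elements. Each can replace $a_2$ in $\varphi$, since $a_j\in\mathrm{dcl}(a_1)$. By exchange, $a_3,\dots,a_e$ remain independent over $a_1$ and the chosen elements. We can therefore repeat the argument with $a_3$ and the conjunction of the $K$ formulas obtained, and so on.

On the other hand, for some $K$ no independent pair satisfies $L_K$. Otherwise, saturation would give an independent pair $(x,z)$ satisfying all $L_K$. The formula $\varphi(x,\bar y,z)$, together with the conditions $y_i\notin\mathrm{dcl}(x,z,y_2,\dots,y_{i-1})$, would then be finitely satisfiable, by choosing the $y_i$ successively in large enough sets $Y_i$. This contradicts $\dim S=e$.

For such a $K$, we have $L_K(a_1,\cdot)\subseteq\mathrm{dcl}(a_1)$ and $L_K(\cdot,a_j)\subseteq\mathrm{dcl}(a_j)$. Both sets are finite by (A1), say of size at most $n$. Restrict $L_K$ to the elements $x$ with at most $n$ successors and the elements $z$ with at most $n$ predecessors. These conditions are unary, so the result is an expressible link, and $a_1\sim a_j$.

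The conclusion thus holds for all tuples with $e$ independent coordinates. By compactness, one finite set $C\subseteq D$ and one expressible link $L$ witness it for all of them. Remove from $S$ the tuples with a coordinate in $C$ or with $E_L(x_i,x_j)$ for some $i\ne j$. The remaining set is thin, expressible by Lemma 9, and empty or of smaller dimension. The induction hypothesis applies to it. ∎

### 3.4 End of the Proof

**Lemma 12.** *Suppose that $\Gamma$ is not hard. Let $\rho(x_1,\dots,x_k)$ be a test satisfied in $\mathfrak M$ by nonstandard, pairwise $\sim$-inequivalent elements $a_1,\dots,a_k$. There are definable sets $P_i$ with $a_i\in P_i(\mathfrak M)$ and $P_1\times\dots\times P_k\subseteq\rho$.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Apply Lemma 8 to each variable $x_i$. Let $N_i$ be the bound and $P_i$ the part containing $a_i$. This part is infinite, since $a_i$ is not standard. Choose $C_i\subseteq P_i$ of size $N_i+1$, and let

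$$\rho_i=\bigwedge_{c\in C_i}\rho[x_i:=c].$$

By Lemma 8, $\rho_i$ holds iff $\rho$ holds for all values of $x_i$ in $P_i$. The subset of $P_1\times\dots\times P_k$ defined by $\rho\wedge\neg\rho_1\wedge\dots\wedge\neg\rho_k$ is therefore thin, and it is expressible. By Lemma 11 its extension does not contain $\bar a$, so $\bar a$ satisfies some $\rho_i$.

Apply the induction hypothesis to each conjunct of $\rho_i$ and intersect the resulting products. Together with $P_i$ in coordinate $i$, this gives the required product. ∎

*Proof of Theorem 3.* Suppose that $\Gamma$ is not hard. Let $R\in\Gamma$ and $\bar a\in R(\mathfrak M)$. Choose a representative of each $\sim$-class of nonstandard coordinates. By Lemma 9, every nonstandard $a_j$ can be written $f_j(a_{i(j)})$, where $a_{i(j)}$ is its representative and $f_j$ is an operation contained in an expressible link. For a representative, take the identity.

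In $R(\bar x)$, replace $x_j$ by $a_j$ if $a_j$ is standard, and by $f_j(x_{i(j)})$ otherwise. Lemma 12 applies to the resulting test and gives sets $P_i$. Thus $R$ contains the set $Z_{\bar a}$ defined by the conditions

- $P_i(x_i)$, for the representatives;
- $x_j=f_j(x_{i(j)})$, for the other nonstandard coordinates;
- $x_j=a_j$, for the standard coordinates.

Since $\bar a\in Z_{\bar a}(\mathfrak M)$ for every $\bar a\in R(\mathfrak M)$, compactness shows that $R$ is a finite union of such sets.

Let $E$ be the equivalence relation generated by the finitely many operations $f_j$ used for all $R\in\Gamma$. By Lemma 9, it is definable and has classes of bounded size. The graph of each $f_j$ is contained in $E$, so it has the form required by Definition 1, as shown in Example 2. Hence $\Gamma$ is flat. ∎

## 4 Eliminating Flat Constraints

We now show that flat constraints can be absorbed into the shape of the heap. Each datum is split into a color from a finite set and an $E$-class, and the class is represented by a pointer that need not be allocated. Since $E$ occurs only positively, no disequation between such pointers is needed.

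We use the following result [5, Theorem 32 and its proof]. Consider sequents without data atoms, with a quantifier-free left-hand side, whose free variables are treated as constants. Constants denote distinct locations and may occur in rules. Assume that the rules are progressing and connected, and that every equation or disequation involves a constant. Establishment is not required. Then validity is decidable in time doubly exponential in a polynomial of $w+\log s$, where $s$ is the total size and $w$ bounds the number of constants and the size of each rule and formula.

**Theorem 13.** *Let $\mathfrak A$ be Presburger arithmetic or an o-minimal structure. For every flat set $\Gamma$ and every finite set $\Upsilon$ of definable unary relations, $\mathrm{Ent}(\Gamma\cup\Upsilon)$ is 2-EXPTIME-complete.*

*Proof.* The lower bound holds without data atoms [4]. For the upper bound, we transform an established sequent in four steps. Equations and disequations between locations are handled as in [1,5].

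**Step 1.** Let $E$ witness flatness, and consider the unary relations that occur in $\Upsilon$ or in the flat definitions. The *kind* of an $E$-class lists, for its elements in increasing order, which of these relations they satisfy. The *color* of a datum is the kind of its class together with its position in that class. There are finitely many colors. After adding finitely many singletons to the unary relations, every kind that occurs has either one class or infinitely many.

Two data are equal iff they are $E$-equivalent and have the same color. We therefore have:

(†) If $\bar a$ and $\bar b$ have the same colors componentwise, and $E(a_i,a_j)$ implies $E(b_i,b_j)$, then every data atom true of $\bar a$ is true of $\bar b$.

Make the quantified variables of the left-hand side free. By enumerating the possible identifications, we may restrict attention to stores that are injective on the set $V$ of free variables. For each kind with a single class, add a fresh variable to $V$ and require its datum to lie in that class. This does not affect validity.

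A *description* of a finite set of variables records which of them denote the same location, which have $E$-equivalent data, and their colors. We consider only descriptions induced by some store. A description determines the truth of all equations, disequations and data atoms over its variables. Each admissible description $\tau_0$ of $V$ is treated separately.

**Step 2.** Associate a new symbol $\hat y$ with each variable $y$. The constants of the new sequent are the members $v$ of $V$, the symbols $\hat v$, and the colors. For every predicate $p(x_1,\dots,x_n)$ and every description $\tau$ of $V\cup\{x_1,\dots,x_n\}$ extending $\tau_0$, introduce a predicate $p_\tau(x_1,\dots,x_n,\hat x_1,\dots,\hat x_n)$.

Consider a rule of $p$, and a description $\sigma$ of $V$ and of all variables of the rule. Assume that $\sigma$ extends $\tau$ and makes the equations, disequations and data atoms of the rule true. Order the variables by listing $x_1$, then $V$ in a fixed order, then the other parameters, and finally the existential variables. According to $\sigma$, let $[y]$ be the first variable with the same location as $y$. Let $\langle y\rangle$ be $\hat w$, where $w$ is the first variable whose datum is equivalent to that of $y$.

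We obtain a rule for $p_\tau$ as follows.

- Delete the equations, disequations and data atoms.
- Replace $u\mapsto(\bar y)$ by $[u]\mapsto([\bar y],\langle u\rangle,c)$, where $c$ is the color of $u$.
- Replace $q(\bar u)$ by $q_{\tau'}([\bar u],\langle\bar u\rangle)$, where $\tau'$ is induced by $\sigma$.
- Add $z\not\approx v$ for every existential variable $z$ with $[z]=z$ and every $v\in V$.
- Quantify existentially all remaining variables that are not parameters.

The formulas of the sequent are translated in the same way, once for each suitable $\sigma$ extending $\tau_0$. The new right-hand side lists all translations of the original one. The left-hand side has at most one translation, and if it has none there is nothing to check. The new rules are progressing and connected, and every disequation involves a constant.

**Step 3.** A complete unfolding of a translation corresponds to a complete unfolding of the original formula, with compatible descriptions at all rule applications. After substituting actual parameters, each original variable $y$ has a *location term* $[y]$, a *class term* $\langle y\rangle$ and a color. By induction from the root:

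- two variables of a rule application have the same location term iff its description identifies them;
- two variables described as equivalent have the same class term;
- the location term determines the class term and the color.

By establishment, every location term outside $V$ is the left-hand side of a points-to atom, which records its class term and color. The added disequations separate it from $V$. Consequently, in any model of the unfolding, distinct location terms denote distinct locations. All deleted equations and disequations are therefore true.

**Step 4.** Let $(\mathfrak s,\mathfrak h)$ have description $\tau_0$ on $V$. An *encoding* of it keeps the values of $V$, interprets all constants injectively, and adds to each cell $\ell$ two fields: a pointer $\pi(\ell)$ and the color of $d(\ell)$. The map $\pi$ is defined on $\mathrm{dom}(\mathfrak h)\cup\mathfrak s(V)$ and sends $\mathfrak s(v)$ to the value of $\langle v\rangle$. For locations whose data have the same kind, we require that $\pi(\ell)=\pi(\ell')$ iff $E(d(\ell),d(\ell'))$. An encoding always exists.

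A structure satisfies a formula iff any given encoding of it satisfies one of the translations. From left to right, use at each rule application the description induced by the satisfying assignment, and interpret $\hat z$ as the image under $\pi$ of the value of $z$. From right to left, Step 3 gives the equations and disequations. It also shows that the described colors are correct and that all described equivalences hold. The data atoms then hold by (†).

Conversely, every model of the translated left-hand side is an encoding, up to a renaming of locations. By Step 3, each location that is allocated or named in $V$ receives one color and one pointer. Within each kind, choose distinct $E$-classes for distinct pointers. This is also possible for a kind with a single class, because all its variables share the class term of the variable added to $V$ in Step 1. A class and a color determine a datum. Rename the locations so that they carry these data. Since constants are distinct, the description of $V$ is $\tau_0$.

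The original sequent is thus valid iff all the translated sequents are. For an input of size $n$, there are $2^{\mathrm{poly}(n)}$ of them, each with $s\le2^{\mathrm{poly}(n)}$ and $w\le\mathrm{poly}(n)$. The result of [5] gives the upper bound. ∎

**Example 14.** Over the integers, let $R(x,z)$ be $x+z=0$. The classes are $\{a,-a\}$ and the colors are $c_-,c_0,c_+$. Consider the rule

$$p(x)\Leftarrow\exists z.\ x\mapsto(z) * p(z) * R(x,z).$$

Take a description in which $x$ has a positive datum, $z$ has the opposite datum, and $z$ is not named in $V$. Step 2 gives the following rule, where $V=\{v_1,\dots,v_k\}$:

$$p_\tau(x,\hat x)\Leftarrow\exists z.\ x\mapsto(z,\hat x,c_+) * p_{\tau'}(z,\hat x) * z\not\approx v_1 * \dots * z\not\approx v_k.$$

Here $\tau'$ gives its parameter the color $c_-$. The constraint has been replaced by a shared pointer and a change of color.

For the usual decidable theories, the unary predicates need not be fixed in advance.

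**Corollary 15.** *Let $\mathfrak A$ be $(\mathbb Z,+,<)$, $(\mathbb Q,+,<)$ or the ordered field of real algebraic numbers, and let $\Gamma$ be a finite set of definable relations. Validity of established sequents whose data atoms use $\Gamma$, equality and arbitrary formulas in one free variable is decidable if and only if $\Gamma$ is flat.*

*Proof.* Necessity is Theorem 3. For sufficiency, Step 1 is effective in the unary formulas of the input. Indeed, the theory of $\mathfrak A$ with its constants is decidable, finiteness of a definable subset of $D$ is a first-order property, and the elements of a finite set are definable by their positions. ∎

**Corollary 16.** *Let $\Gamma$ be a finite set of constraints $a_1x_1+\dots+a_kx_k\bowtie b$ over $\mathbb Q$, with $k\ge2$, all $a_i\ne0$ and ${\bowtie}\in\{=,\ne,<,\le\}$. The problem of Corollary 15 is decidable iff there is a constant $c$ such that every member of $\Gamma$ is equivalent to $x_1=x_2$ or to $x_1+x_2=c$.*

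*Proof.* Such a set is flat, with classes $\{x,c-x\}$. Conversely, suppose that $\Gamma$ is flat. Fixing all arguments of one of its relations but one gives the union of a finite set and of a member of a fixed finite family of sets. This excludes inequalities and disequations.

Now consider an equation. Each conjunction in its flat definition is a product of sets of dimension at most 1, one for each group of variables connected by $E$. If two factors are infinite, the partial sum over each group is constant, so the product has dimension at most $k-2$. Since the equation has dimension $k-1$, we get $k=2$. Moreover, all but finitely many of its solutions lie in $E$.

The affine maps defined by $\Gamma$ therefore generate orbits of bounded size. Each is the identity or a reflection, and two distinct reflections would compose to a nontrivial translation. ∎

## 5 Discussion

The classification shows that, in the presence of data equality and unary predicates, weakening the arithmetic cannot give a decision procedure for all established sequents unless little more than equality is left. Procedures for sorted or counted structures must restrict the rules or the sequents as well. Decidability is also not preserved by taking unions of languages. Each of $x+y=0$ and $x+y=1$ is harmless alone, but together they make entailment undecidable.

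The classification concerns data, which may be repeated in a heap, and our reductions use this freedom. It does not cover arithmetic on the addresses themselves, to which the criterion of [1] applies. We have also not determined whether the unary predicates in Theorem 3 can always be omitted, or whether flatness of a given set of formulas is decidable.
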